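\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{{\mathds{1}}}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The price of low bias in Monte Carlo\\ randomized approximation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose independent draws are available from a distribution with mean $\mu$
and standard deviation at most $c\mu$. To leading order, it takes
$2(c/\epsilon)^2\ln(\delta^{-1})$ draws to estimate $\mu$ within relative
error $\epsilon$ with failure probability $\delta$. The usual estimates can
have relative bias of order $\epsilon$. This work finds the cost of reducing
that bias, including the leading constant. Among estimates with root mean
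square error at most $\epsilon\mu$, the relative bias can be brought down to
$\epsilon/(8\ln(\delta^{-1}))$ at no extra cost, and no further. An exactly
unbiased estimate needs $(c/\epsilon)^2/(4\sqrt{\delta})$ draws on average,
and that many suffice. The whole tradeoff is found when the number of draws
may be random, and also when it is fixed and the draws are nonnegative.
\end{abstract}

\section{Introduction}

Many randomized counting algorithms finish with the same step. A random
variable $X$ has been built whose mean $\mu>0$ is the quantity sought, and whose
standard deviation is at most $c\mu$ for a known $c$. Call such an $X$
{\em admissible}. What remains is to estimate $\mu$ from independent draws
$X_1,\ldots,X_T$ of $X$, where $T$ may depend on the draws seen so far and on
auxiliary randomness. The algorithms for the Ising model~\cite{js} and the
permanent~\cite{jsv} are of this kind, and in both $X$ is nonnegative.

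An estimate $\hat\mu$ is called an {\em $(\epsilon,\delta)$-randomized
approximation scheme}, or $(\epsilon,\delta)$-ras, when every admissible $X$ has
\begin{equation}
\label{EQN:ras}
\prob(|\hat\mu-\mu|>\epsilon\mu)\leq\delta.
\end{equation}
Write $L=\ln(\delta^{-1})$. The median of means~\cite{jvv} meets this
requirement with $O(c^2\epsilon^{-2}L)$ draws, which is the right
order~\cite{dklr}. Huber~\cite{huber2014} lowered the constant to $6.96$ by
multiplying each block average by an independent random factor of mean one.
He later reached the optimal constant $2$~\cite{huber2017}, building on
Catoni~\cite{catoni}. For additive error, the same constant is attained
without knowledge of the variance in~\cite{lv}; see~\cite{vpz} for recent work
on optimal tail bounds.

The random scaling in~\cite{huber2014} leaves the mean of each block unchanged,
but the median that follows does not. Was that loss necessary? The question
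matters when many outputs are added or multiplied, since their random
errors partly cancel while their biases accumulate. For Bernoulli draws there
is an unbiased scheme whose cost is logarithmic in
$\delta^{-1}$~\cite{huber2013}. Under a variance bound alone, the question does
not appear to have been studied.

A bound on the bias means little by itself, because any bias can be cancelled
by returning an enormous value with tiny probability. So the mean square error
must be tracked as well. Call $\hat\mu$ an {\em $(\epsilon,\delta,b,s)$-ras} if
every admissible $X$ satisfies~\eqref{EQN:ras} and
\begin{equation}
|\mean[\hat\mu]-\mu|\leq b\mu,\qquad \mean[(\hat\mu-\mu)^2]\leq s^2\mu^2.
\end{equation}
Throughout, $c>0$ is fixed, $b\geq0$, and $s\geq\epsilon$. Asymptotic notation
refers to $\epsilon,\delta\to0$ at arbitrary rates, and is uniform in $b$, $s$
and $X$.

\begin{theorem}
\label{THM:random}
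The least possible value of $\sup_X\mean[T]$ for an
$(\epsilon,\delta,b,s)$-ras is
\begin{equation}
\label{EQN:main}
(1+o(1))\,c^2\max\left\{\frac{2L}{\epsilon^2},\
\frac{1}{4\epsilon(b+s\sqrt\delta)}\right\}.
\end{equation}
\end{theorem}

Take $s=\epsilon$. Then a relative bias of $\epsilon/(8L)$ is free, whereas the
usual estimates have bias of order $\epsilon$ (Section~\ref{SEC:mom}). At the
other extreme, $b=0$ replaces the logarithmic dependence on $\delta^{-1}$ by
$\delta^{-1/2}$, whatever stopping rule is used.

When $T$ is fixed in advance, the two costs interact. Let
\begin{equation}
N(g)=\begin{cases}
\dfrac{c^2}{4g(\epsilon-2gL)} & \text{if } 0<g\leq\epsilon/(4L),\\[2ex]
2c^2\epsilon^{-2}L & \text{if } g\geq\epsilon/(4L).
\end{cases}
\end{equation}
This function is continuous and nonincreasing, and $gN(g)\geq c^2/(4\epsilon)$.

\begin{theorem}
\label{THM:nonneg}
If $X$ is known to be nonnegative, the least fixed number of draws for an
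$(\epsilon,\delta,b,s)$-ras is $(1+o(1))N(2b+s\sqrt\delta)$.
\end{theorem}

\begin{theorem}
\label{THM:real}
For real valued $X$, a fixed number $(1+o(1))N((b+s\sqrt\delta)/3)$ of draws
suffices. Conversely, a fixed number $(2+o(1))c^2\epsilon^{-2}L$ can suffice
only if $2b+s\sqrt\delta\geq(3/4-o(1))\epsilon/L$. So for unbiased estimates
the factor $3$ cannot be lowered.
\end{theorem}

The closest earlier result concerns a different constraint. Kamath et
al.~\cite{kamath} showed that a differentially private estimate of a mean
cannot have both low bias and low variance. Here the obstruction comes
from the confidence requirement~\eqref{EQN:ras}.

\section{Estimating $\mu$ with low bias}

Let $S_n=(X_1+\cdots+X_n)/n$. This average is unbiased, so an estimate $A$ has
bias at most $\mean|A-S_n|$. The plan is to change $S_n$ as little
as~\eqref{EQN:ras} allows.

Fix $\eta\in(0,1/10)$. Implied constants and rates may depend on $\eta$, and
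inequalities are asserted for $\epsilon$ and $\delta$ small enough. Write
$x_+=\max\{x,0\}$, and note that
\begin{equation}
\label{EQN:hinge}
(x-y)_+\leq x^2/(4y)\quad\text{for all real $x$ and all $y>0$.}
\end{equation}

\subsection{Median of means}
\label{SEC:mom}

For odd $k\geq5$, let $M(\gamma,k)$ be the median of $k$ independent averages,
each of $\lceil8c^2/\gamma^2\rceil$ draws. Call it {\em good} if it is within
$\gamma\mu$ of $\mu$, and {\em bad} otherwise.

\begin{lemma}
\label{LEM:mom}
For $M=M(\gamma,k)$,
\[
\prob(M\text{ is bad})\leq2^{-k/2},\qquad
\mean[(M-\mu)^2\ind(M\text{ is bad})]\leq2\gamma^2\mu^2\,2^{-k/2}.
\]
\end{lemma}

\begin{proof}
Let $u\geq1$. By Chebyshev's inequality, each average misses $\mu$ by more than
$u\gamma\mu$ with probability at most $1/(8u^2)$. The median can do so only if
more than half of the averages do, which has probability at most
$2^k(8u^2)^{-k/2}=2^{-k/2}u^{-k}$. Take $u=1$ for the first claim. For the
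second, use $1+\int_1^\infty2u^{1-k}\,du\leq2$.
\end{proof}

The following result will also serve as a subroutine.

\begin{fact}[Huber {\cite[Theorem 1]{huber2017}}]
\label{FACT:huber}
There is an $(\epsilon,\delta)$-ras that uses a fixed number
$(2+o(1))c^2\epsilon^{-2}\ln(\delta^{-1})$ of draws.
\end{fact}

To see the bias in these methods, let $X$ have mean $\mu$ and take only the
values $\mu-\epsilon\mu/4$ and $\mu+4c^2\mu/\epsilon$. Its variance is
$c^2\mu^2$. A block of $M(\epsilon,k)$ contains only the lower value with
probability tending to $e^{-1/2}>1/2$. So for large $k$ the median is almost
always $\epsilon\mu/4$ too low. The estimate of~\cite{huber2017}, even when
centered exactly at $\mu$, shrinks the large deviation by the factor
$(\ln13)/4$. This leaves a relative bias of about $0.09\epsilon$.

\subsection{The new estimate}

The main ingredient is a {\em margin} $\Delta\geq0$, computed from the data,
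that bounds how far $S_n$ lies outside the acceptable range. The bound fails
with probability $o(\delta)$, and yet $\Delta$ is very small on average.

Set $a=1$ if $X$ is known to be nonnegative, and $a=3$ otherwise. Given
$0<g\leq\epsilon/(4L)$ and an integer $n\geq(1+2\eta)^2N(g)$, define
\[
\gamma=\epsilon^{1/4},\quad
\lambda=\frac{1+2\eta}{2gn},\quad
W=n\lambda^2\frac{c^2+\gamma^2}{(1-\gamma)^2},\quad
h(y)=\sqrt{a^2+y^2}-a.
\]
From draws independent of $X_1,\ldots,X_n$, compute a pilot estimate
$m=M(\gamma,k)$, where $k$ is the least odd integer with $k\geq\epsilon n$.
Since $n\geq2c^2\epsilon^{-2}L$, the pilot costs $O(\sqrt\epsilon\,n)=o(n)$
draws and is bad with probability $o(\delta)$. If $m\leq0$, put $\Delta=0$.
Otherwise put
\begin{equation}
Y_i=\lambda\left(\frac{X_i}{m}-1\right),\qquad
\Delta=\frac{m}{n\lambda}\left(\sum_{i=1}^nh(Y_i)-\frac{W}{2a}\right)_+.
\end{equation}

\begin{lemma}
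\label{LEM:margin}
The margin satisfies $\mean[\Delta]\leq(1-\eta)ag\mu$,
$\mean[\Delta^2]=O(\mu^2/n)$, and
\[
\prob\big(|S_n-\mu|>(1-\eta)\epsilon\mu+\Delta\big)=o(\delta).
\]
In the nonnegative case, also
$\prob(S_n<\mu-(1-\eta)\epsilon\mu)=o(\delta)$. These bounds are uniform in $g$
and $n$.
\end{lemma}

The proof occupies Section~\ref{SEC:margin}. There are two ways to use the
margin. The first keeps the number of draws fixed.

Apply Fact~\ref{FACT:huber} with accuracy $(1-\eta)\epsilon$ and failure
probability $\delta/L$ to get an estimate $C$. Because $(1+2\eta)(1-\eta)>1$,
the draws $X_1,\ldots,X_n$ are enough for this.

\begin{lemma}
\label{LEM:fixed}
Let $A$ be the point of $[S_n-\Delta,S_n+\Delta]$ nearest to $C$. In the
nonnegative case use $[S_n-\Delta,S_n]$ instead. Then $|A-S_n|\leq\Delta$ and
$\prob(|A-\mu|>(1-\eta)\epsilon\mu)=o(\delta)$.
\end{lemma}

\begin{proof}
Let $I$ be the set of points within $(1-\eta)\epsilon\mu$ of $\mu$. Outside an
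event of probability $o(\delta)$, the set $I$ contains $C$, and by
Lemma~\ref{LEM:margin} it also contains a point of the interval that defines
$A$. Since $A$ lies between these two points, $A\in I$.
\end{proof}

The second way treats a large margin as a signal to sample more. Take $a=3$ and
$g=\epsilon/(4L)$, and write $\tau=n\epsilon^2/c^2$, so that $\tau\geq2L$.
\begin{enumerate}
\item If $\Delta\leq\eta\epsilon m/2$, return $A=S_n$.
\item Otherwise compute $M=M(\eta\epsilon,k')$ from fresh draws, where $k'$ is
the least odd integer with $k'\geq2\tau$. Return the point $A$ nearest to $S_n$
in $I_M=\{x:|x-M|\leq(1-2\eta)\epsilon|M|\}$.
\end{enumerate}

\begin{lemma}
\label{LEM:random}
This procedure has $\mean[T]=(1+o(1))n$ and
$\prob(|A-\mu|>\epsilon\mu)=o(\delta)$. Moreover,
\[
\mean|A-S_n|\leq\frac{(1+o(1))c^2\mu}{4(1-4\eta)n\epsilon},\qquad
\mean[(A-\mu)^2]\leq(1+o(1))\frac{c^2\mu^2}{n}.
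\]
\end{lemma}

\begin{proof}
The second step costs $O(n)$ draws. It is reached only if $m$ is bad or
$\Delta>\eta\epsilon\mu/4$. By the bound on $\mean[\Delta^2]$, this has
probability at most $o(\delta)+O(1/\tau)=o(1)$. The claim about $\mean[T]$
follows.

Regard $M$ as defined whether or not it is used. It is bad with probability at
most $2^{-\tau}\leq4^{-L}=o(\delta)$. When it is good, multiplying out the
endpoints of $I_M$ gives
\begin{equation}
\label{EQN:nested}
\{x:|x-\mu|\leq(1-4\eta)\epsilon\mu\}\subseteq I_M\subseteq
\{x:|x-\mu|\leq\epsilon\mu\}.
\end{equation}
So the second step errs by more than $\epsilon\mu$ only if $M$ is bad. The
first step does so only if $m$ is bad or
$|S_n-\mu|>(1-\eta)\epsilon\mu+\Delta$. Each of these events has probability
$o(\delta)$.

For good $M$, the first inclusion in~\eqref{EQN:nested} shows that
\[
|A-S_n|\leq\big(|S_n-\mu|-(1-4\eta)\epsilon\mu\big)_+
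\quad\text{and}\quad|A-\mu|\leq|S_n-\mu|.
\]
Together with~\eqref{EQN:hinge} and $\var(S_n)\leq c^2\mu^2/n$, these give the
two main terms. For bad $M$, the point $A$ lies between $S_n$ and $M$. By
Lemma~\ref{LEM:mom} and the independence of $M$ and $S_n$, this case adds
$O(\epsilon\mu2^{-\tau})$ to the first bound and $O(\epsilon^2\mu^22^{-\tau})$
to the second. The main terms have orders $\epsilon\mu/\tau$ and
$\epsilon^2\mu^2/\tau$, so these additions are negligible.
\end{proof}

In particular, one estimate can attain the optimal constant $2$ while keeping
the worst case mean square error of the sample average, both to leading order.

\subsection{Trading bias for variance}

Part or all of the remaining bias can be removed by a random scaling that is
rare and large. Restoring a mean with a randomly included correction is a
familiar device~\cite{mcleish,rg,kamath}. The size of the correction below is
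chosen to spend the allowances $\delta$ and $s^2$ at the same rate.

Given $d>0$, set
\[
\theta=\min\{1,s\sqrt\delta/d\},\qquad K=\max\{|S_n-A|,\ s|A|/\sqrt\delta\}.
\]
With probability $\theta|S_n-A|/K$ (read as $0$ if $A=S_n$), let
$A'=A+K\sgn(S_n-A)$. Otherwise let $A'=A$. No further draws of $X$ are needed.

\begin{lemma}
\label{LEM:scaling}
Suppose $n\epsilon^2\to\infty$ and $nd\to\infty$. Suppose also that
$\prob(|A-\mu|>\epsilon\mu)=o(\delta)$, $\mean|A-S_n|\leq(1-\eta)d\mu$, and
$\mean[(A-S_n)^2]=O(\mu^2/n)$. Then $\mean[A']-\mu=(1-\theta)\mean[A-S_n]$, and
\[
\prob(A'\neq A)\leq(1-\eta+o(1))\delta,\qquad
\mean[(A'-\mu)^2]\leq(1-\eta+o(1))s^2\mu^2.
\]
\end{lemma}

\begin{proof}
Given $A$ and $S_n$, the mean of $A'$ is $A+\theta(S_n-A)$, which proves the
identity. Apart from an event of probability $o(\delta)$,
$K\geq(1-\epsilon)s\mu/\sqrt\delta$. Since $\theta d\leq s\sqrt\delta$, the bound
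on $\prob(A'\neq A)$ follows.

Next, $\mean[(A-\mu)^2]=O(\mu^2/n)$, so the Cauchy--Schwarz inequality gives
\[
\mean[|S_n-A|\,|A|]\leq\mu\,\mean|S_n-A|+O(\mu^2/n)\leq(1-\eta+o(1))d\mu^2.
\]
Therefore
\[
\mean[(A'-A)^2]=\theta\,\mean[|S_n-A|K]
\leq O(\mu^2/n)+(1-\eta+o(1))s^2\mu^2.
\]
As $1/n=o(\epsilon^2)=o(s^2)$, the triangle inequality for root mean squares
finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{THM:random}--\ref{THM:real}]
In each case below $nd\geq c^2/(4\epsilon)$, and Lemma~\ref{LEM:scaling} bounds
the relative bias of $A'$ by $(1-\eta)(d-s\sqrt\delta)_+$.

For Theorem~\ref{THM:random}, take $d=b+s\sqrt\delta$ and
\[
n=\left\lceil(1-4\eta)^{-2}c^2\max\{2L/\epsilon^2,\ 1/(4\epsilon d)\}\right\rceil.
\]
Lemma~\ref{LEM:random} supplies the hypotheses of Lemma~\ref{LEM:scaling}, so
$A'$ is an $(\epsilon,\delta,b,s)$-ras.

For Theorem~\ref{THM:real}, take $g=\min\{(b+s\sqrt\delta)/3,\epsilon/(4L)\}$,
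$d=3g$, and $n=\lceil(1+2\eta)^2N(g)\rceil$. Now the hypotheses come from
Lemmas~\ref{LEM:margin} and~\ref{LEM:fixed}, and again $A'$ is as required.

For Theorem~\ref{THM:nonneg}, do the same with $a=1$ and
$d=g=\min\{2b+s\sqrt\delta,\epsilon/(4L)\}$. Here $A\leq S_n$, so the sign of the
bias is known: $\mean[A']/\mu\in[1-2\beta,1]$, where
$2\beta=(1-\eta)(d-s\sqrt\delta)_+$. Return $A'/(1-\beta)$. Its relative bias is
at most $\beta/(1-\beta)\leq b$. Since $\beta=o(\epsilon)$, the factors $1-\eta$
in Lemmas~\ref{LEM:fixed} and~\ref{LEM:scaling} absorb the effect of this
division on the other two requirements.

The three bounds follow because $\eta$ can be arbitrarily small.
\end{proof}

\section{Proof of Lemma~\ref{LEM:margin}}
\label{SEC:margin}

The argument has four parts.
\begin{enumerate}
\item Bound $e^{y-h(y)}$ by a quadratic (Lemma~\ref{LEM:quadratic}).
\item Deduce the tail bounds when the pilot is good (Lemma~\ref{LEM:tail}).
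\item Bound the moments of $\Delta$ when the pilot is good
(Lemma~\ref{LEM:moments}).
\item Show that a bad pilot contributes a negligible amount.
\end{enumerate}

The first two parts follow the method of Catoni~\cite{catoni}, with a pilot as
in~\cite{huber2017}. The first inequality below strengthens Delyon's bound
$e^{y-y^2/6}\leq1+y+y^2/3$~\cite{delyon}.

From $n\geq(1+2\eta)^2N(g)$ and the definitions,
\begin{equation}
\label{EQN:W}
\lambda\leq2\epsilon/c^2=o(1),\qquad W\leq(1+o(1))(\epsilon/g-2L).
\end{equation}

\begin{lemma}
\label{LEM:quadratic}
If $a=3$, then $e^{y-h(y)}\leq1+y+y^2/3$ for all real $y$. If $a=1$ and
$\lambda$ is small enough, then for all $y\geq-\lambda$,
\[
e^{y-h(y)}\leq1+y+\lambda y^2,\qquad e^{-y}\leq1-y+(1/2+\lambda)y^2.
\]
\end{lemma}

\begin{proof}
For $a=3$, the function $\ln(1+y+y^2/3)-y+h(y)$ vanishes at $0$ and has
derivative
\[
y\left[\frac{1}{\sqrt{9+y^2}}-\frac{1+y}{3+3y+y^2}\right].
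\]
The bracket is positive for $y\leq-1$. It is nonnegative for $y>-1$ because
\[
(3+3y+y^2)^2-(1+y)^2(9+y^2)=y^2(5+4y).
\]
So the function has its minimum at $0$.

For $a=1$ and $y\geq0$, the function $\ln(1+y)-y+h(y)$ vanishes at $0$ and has
derivative $y[(1+y^2)^{-1/2}-(1+y)^{-1}]\geq0$. For $-\lambda\leq y<0$, use
$e^{y-h(y)}=1+y-y^3/3+O(y^4)$. The last inequality follows from Taylor's theorem
and $e^\lambda\leq1+2\lambda$.
\end{proof}

For the next two lemmas, condition on a good value of $m$. The $Y_i$ are then
independent and identically distributed, with $n\mean[Y_1^2]\leq W$. Put
\[
H=\sum_{i=1}^nh(Y_i),\quad Z=\left(H-\frac{W}{2a}\right)_+,\quad
D=\sum_{i=1}^n(Y_i-\mean[Y_i]).
\]
Thus $\Delta=mZ/(n\lambda)$ and $S_n-\mu=mD/(n\lambda)$.

\begin{lemma}
\label{LEM:tail}
Given a good $m$, the probabilities in Lemma~\ref{LEM:margin} are
$o(\delta)$, uniformly in $m$.
\end{lemma}

\begin{proof}
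Use Lemma~\ref{LEM:quadratic}, independence, and $1+x\leq e^x$. For $a=3$, since
$h$ is even, this gives $\mean[e^{\pm D-H}]\leq e^{W/3}$. For $a=1$, where
$Y_i\geq-\lambda$, it gives $\mean[e^{D-H}]\leq e^{\lambda W}$ and
$\mean[e^{-D}]\leq e^{(1/2+\lambda)W}$. As $H\leq W/(2a)+Z$ and $Z\geq0$, in both
cases
\[
\mean[e^{\pm D-Z}]\leq e^{(1/2+\lambda)W}.
\]

The two events in Lemma~\ref{LEM:margin} are $\{|D|-Z>x\}$ and $\{-D>x\}$, where
\[
x=\frac{n\lambda(1-\eta)\epsilon\mu}{m}
\geq\frac{(1+2\eta)(1-\eta)}{1+\gamma}\cdot\frac{\epsilon}{2g}
\geq\left(1+\frac\eta2\right)\frac{\epsilon}{2g}.
\]
By~\eqref{EQN:W} and $\epsilon/(2g)\geq2L$,
\[
x-(1/2+\lambda)W\geq L+\left(\frac\eta2-o(1)\right)\frac{\epsilon}{2g}
\geq(1+\eta-o(1))L.
\]
Markov's inequality now bounds each probability by $2\delta^{1+\eta-o(1)}$.
\end{proof}

The shape of $h$ was chosen for the identity $h(y)^2+2ah(y)=y^2$. It implies that
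$H$ can have a large variance only when its mean is well below the threshold
$W/(2a)$.

\begin{lemma}
\label{LEM:moments}
Given a good $m$, $\mean[Z]\leq a/2$ and $\mean[Z^2]\leq W$.
\end{lemma}

\begin{proof}
Let $V=n\mean[h(Y_1)^2]$, so that $\var(H)\leq V$. The identity gives
$V+2a\mean[H]\leq W$. Hence $V\leq W$ and
\[
Z\leq\big(H-\mean[H]-V/(2a)\big)_+.
\]
It follows that $\mean[Z^2]\leq\var(H)\leq W$. If $V=0$, then $Z=0$. Otherwise
\eqref{EQN:hinge} gives $\mean[Z]\leq V/(4V/(2a))=a/2$.
\end{proof}

Since $n\lambda=(1+2\eta)/(2g)$, good pilots contribute at most
$(1+\gamma)ag\mu/(1+2\eta)$ to $\mean[\Delta]$. They contribute at most
$(1+\gamma)^2\mu^2W/(n\lambda)^2=O(\mu^2/n)$ to $\mean[\Delta^2]$.

For any $m$, the bound $h(y)\leq|y|$ gives $\Delta\leq n^{-1}\sum_i|X_i-m|$, and so
$\mean[\Delta^2\mid m]\leq c^2\mu^2+(m-\mu)^2$. By Lemma~\ref{LEM:mom} and the
Cauchy--Schwarz inequality, bad pilots contribute $O(\mu2^{-k/2})$ to
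$\mean[\Delta]$ and $O(\mu^22^{-k/2})$ to $\mean[\Delta^2]$. Now
$k\geq\epsilon n\geq\sqrt n$, so $2^{-k/2}=o(1/n)$, and $1/n=o(g)$. Because
$1/(1+2\eta)<1-\eta$, both moment bounds follow. Bad pilots add only $o(\delta)$
to the probabilities, and the proof of Lemma~\ref{LEM:margin} is complete.

\section{Proof of the lower bounds}

A rare jump of size $J$ should move an unbiased estimate by about $J/n$, but an
$(\epsilon,\delta)$-ras can seldom afford to move by more than $\epsilon\mu$.
With a fixed number of draws it has even less room, because $\mu$ is still
uncertain when the jump is seen. The steps are as follows.
\begin{enumerate}
\item Obtain the term $2c^2\epsilon^{-2}L$ for every stopping rule, by a
standard change of measure as in~\cite{dklr} (Lemma~\ref{LEM:two}).
\item Add rare jumps to a constant to get Theorem~\ref{THM:random}
(Lemma~\ref{LEM:couple}). Such jumps are also used for lower bounds on tails
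in~\cite{dllo}.
\item Combine the two arguments for a fixed number of draws
(Lemma~\ref{LEM:jump}).
\end{enumerate}
It is enough to argue along an arbitrary sequence of parameters with
$\epsilon,\delta\to0$.

Let $\Lambda$ be the log-likelihood ratio of $n$ draws of $U$ against $n$ draws
of $U'$. Call $U$ {\em confusable} with $U'$ on $n$ draws if, under $U$,
$\limsup\mean[\Lambda]/L<1$ and $\var(\Lambda)=o(L^2)$.

\begin{lemma}
\label{LEM:change}
Let $U$ be confusable with $U'$ on $n$ draws, and let $E$ be an event determined
by those draws and independent auxiliary randomness. If
$\prob_{U'}(E)=O(L\delta)$, then $\prob_U(E)=o(1)$.
\end{lemma}

\begin{proof}
Fix $y$ strictly between $\limsup\mean[\Lambda]/L$ and $1$. Then
$\prob_U(E)\leq e^{yL}\prob_{U'}(E)+\prob_U(\Lambda>yL)$. The first term is
$O(L\delta^{1-y})$, and the second is $o(1)$ by Chebyshev's inequality.
\end{proof}

Let $\xi$ equal $c$ with probability $1/(1+c^2)$ and $-1/c$ otherwise. It has
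mean $0$ and variance $1$. For small $\omega$, let $\xi_\omega$ have density
$1+\omega\xi$ with respect to the law of $\xi$, and for $u\in[0,1)$ put
$U_{u,\omega}=1+uc\xi_\omega$. This variable is nonnegative, with mean
$1+uc\omega$ and variance $u^2c^2(1+O(\omega))$. For $u>0$ and $\omega\to0$,
expanding $-\ln(1+\omega\xi)$ shows that the log-likelihood ratio of $U_{u,0}$
against $U_{u,\omega}$ has
\begin{equation}
\label{EQN:llr}
\mean[\Lambda]=(1+o(1))n\omega^2/2,\qquad\var(\Lambda)=O(n\omega^2).
\end{equation}

\begin{lemma}
\label{LEM:two}
Every $(\epsilon,\delta)$-ras has
$\sup_X\mean[T]\geq(2-o(1))c^2\epsilon^{-2}L$, even if only nonnegative $X$ are
allowed.
\end{lemma}

\begin{proof}
Take $u=1-\eta$, $\omega=(1+\eta)\epsilon/(uc)$, and
$n=\lfloor2(1-\eta)L/\omega^2\rfloor$. The variables $U_{u,\pm\omega}$ are
admissible, with means $1\pm(1+\eta)\epsilon$. So $\{T\leq n,\ \hat\mu\leq1\}$
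has probability at most $\delta$ under $U_{u,\omega}$, as does
$\{T\leq n,\ \hat\mu\geq1\}$ under $U_{u,-\omega}$. By~\eqref{EQN:llr} and
Lemma~\ref{LEM:change}, $\prob(T\leq n)=o(1)$ under $U_{u,0}$. Let $\eta\to0$.
\end{proof}

\begin{lemma}
\label{LEM:couple}
If an $(\epsilon,\delta,b,s)$-ras has $\sup_X\mean[T]=n<\infty$, then
\[
b+s\sqrt\delta\geq(1-o(1))\frac{c^2}{4n\epsilon}.
\]
If only nonnegative $X$ are allowed, this holds with $16$ in place of $4$.
\end{lemma}

\begin{proof}
Put $x=c^2/(2n\epsilon)$, which is $o(\epsilon)$ by Lemma~\ref{LEM:two}. Let
$q=x^2/(c(1-x))^2$ and $J=x/q$, and let $B_1,B_2,\ldots$ be independent
Bernoulli variables with mean $q$. The variables $1\pm JB_i$ have means $1\pm x$
and variance at most $c^2(1-x)^2$, so they are admissible.

Run the scheme on these two sequences and on the constant sequence $1$, with the
same auxiliary randomness. Call the first two outputs $\hat\mu_\pm$, and let
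$T_0$ be the length of the third run. The runs coincide outside the event $F$
that $B_i=1$ for some $i\leq T_0$. As $T_0$ is independent of the $B_i$,
$\prob(F)\leq q\mean[T_0]\leq qn$.

For any admissible $X$, split according to whether the error exceeds
$\epsilon\mu$ and apply the Cauchy--Schwarz inequality. This gives
\[
\mean[|\hat\mu-\mu|\ind(F)]\leq\big(\epsilon\prob(F)+s\sqrt\delta\big)\mu.
\]
Consequently
\[
2x-2b\leq\mean[(\hat\mu_+-\hat\mu_-)\ind(F)]\leq2qn(x+\epsilon)+2s\sqrt\delta.
\]
Since $qn(x+\epsilon)=(1+o(1))x/2$, the first claim follows.

For the second, take $x=c^2/(4n\epsilon)$ and compare $1+JB_i$ with the constant
sequence. The same steps give
$x\leq qn(x+(2+x)\epsilon)+(2+x)(b+s\sqrt\delta)$, and the first term on the
right is again $(1+o(1))x/2$.
\end{proof}

Lemmas~\ref{LEM:two} and~\ref{LEM:couple} complete the proof of
Theorem~\ref{THM:random}.

\begin{lemma}
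\label{LEM:jump}
Let an $(\epsilon,\delta,b,s)$-ras use a fixed number $n$ of draws. Fix
$v,v'\in[0,1)$ and $\kappa\in(0,1]$. Let $U$ and $U'$ have means $1$ and
$1-(1-\kappa)\epsilon$, and variances at most $vc^2$ and $v'c^2$. If $\kappa<1$,
assume that $n\epsilon^2=O(L)$ and that $U$ is confusable with $U'$ on $n$ draws.
Then
\[
2b+s\sqrt\delta\geq(1-o(1))\frac{(1-v)c^2}{4\kappa n\epsilon}.
\]
When $U,U'\geq0$, the scheme need only be valid for nonnegative $X$.
\end{lemma}

\begin{proof}
Let $J=2\kappa n\epsilon$. Form $X$ from $U$ by independently adding $J$ with
probability $q=(1-v)c^2/J^2$. Form $X'$ from $U'$ in the same way, with
probability $q'=(1-v')c^2/(2J^2)$. Both are admissible. By Lemma~\ref{LEM:two},
\[
p=nq=\frac{(1-v)c^2}{4\kappa^2n\epsilon^2}=o(1).
\]
The means of $X$ and $X'$ are $\mu=1+2\kappa\epsilon p$ and
$\mu'=1-(1-\kappa+o(1))\epsilon$. Let $z=(1+\epsilon)\mu'$ if $\kappa<1$, and
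$z=(1+\epsilon)\mu$ if $\kappa=1$. Either way $z=1+(\kappa+o(1))\epsilon$, so
$z\geq\mu$.

Let $F$ be the event that at least one of the $n$ draws receives a jump. Under
$X$,
\begin{equation}
\label{EQN:middle}
\prob\big(F,\ z<\hat\mu\leq(1+\epsilon)\mu\big)=o(p).
\end{equation}
For $\kappa=1$ this event is empty. For $\kappa<1$, the chance of exactly one
jump under $X'$ is at least a constant times $1/L$. So given exactly one jump,
$\hat\mu>z$ has probability $O(L\delta)$ under $X'$. The position of that jump is
uniform under both laws, and can be treated as auxiliary randomness. By
Lemma~\ref{LEM:change}, the same conditional probability under $X$ is $o(1)$. Two
or more jumps have probability at most $p^2$, and~\eqref{EQN:middle} follows.

Now split $F$ according to whether $\hat\mu\leq z$,
$z<\hat\mu\leq(1+\epsilon)\mu$, or $\hat\mu>(1+\epsilon)\mu$. Using the
Cauchy--Schwarz inequality on the last part gives
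\[
\mean[(\hat\mu-1)\ind(F)]\leq(z-1)p+o(\epsilon p)+s\sqrt\delta\,\mu.
\]
Given $F^c$, the data are $n$ draws of the admissible variable $U$, so
$\mean[(\hat\mu-1)\ind(F^c)]\leq b$. On the other hand,
$\mean[\hat\mu]-1\geq2\kappa\epsilon p-b\mu$. Combining the three bounds yields
$(2b+s\sqrt\delta)\mu\geq(1-o(1))\kappa\epsilon p$, which is the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{THM:nonneg}]
Let $g=\min\{2b+s\sqrt\delta,\epsilon/(4L)\}$, and suppose that
$n\leq(1-\eta)N(g)$ draws suffice along some sequence. Pass to a subsequence on
which $4gL/\epsilon\to\rho\in[0,1]$. Lemma~\ref{LEM:two} rules out $\rho=1$. So
$\rho<1$, and eventually $g=2b+s\sqrt\delta$. Take
\[
v=u^2=\frac{\rho}{2-\rho},\quad v'=\frac{1+v}{2},\quad
\omega=-\sqrt{\rho(2-\rho)}\,\frac{\epsilon}{c},\quad\kappa=1-\rho,
\]
with $U=U_{u,0}$ and $U'=U_{u,\omega}$. These have the means and variances
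required in Lemma~\ref{LEM:jump}. If $\rho>0$, then
$N(g)=(1+o(1))2L/\omega^2$, so $n\epsilon^2=O(L)$, and $U$ is confusable with
$U'$ by~\eqref{EQN:llr}. Thus the lemma applies for every $\rho<1$, and gives
\[
g\geq(1-o(1))\frac{c^2}{2(2-\rho)n\epsilon}=(1-o(1))\frac{gN(g)}{n}.
\]
This contradicts $n\leq(1-\eta)N(g)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{THM:real}]
Let $n=(2+o(1))c^2\epsilon^{-2}L$. Fix $0<v<v'<1$ and $\kappa\in(0,1)$, and put
\[
\ell=\frac{(v'-v)c^2}{(1-\kappa)\epsilon},\qquad
r=\frac{vc^2}{\ell^2},\qquad r'=\frac{v'c^2}{\ell^2}.
\]
Let $U$ and $U'$ both have the form $1+r\ell-\ell B$, where $B$ is Bernoulli with
mean $r$ and $r'$ respectively. Their means and variances are as in
Lemma~\ref{LEM:jump}. Since $r$ and $r'$ have order $\epsilon^2$, the
log-likelihood ratio has variance $O(L)$ and mean
\[
(1+o(1))\,n\left(r\ln\frac{r}{r'}+r'-r\right)
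=(1+o(1))\,L(1-\kappa)^2\,\frac{2(v\ln(v/v')+v'-v)}{(v'-v)^2}.
\]
At $v'=1$ the last fraction is $1+(1-v)/3+O((1-v)^2)$ as $v\to1$.

Given $\alpha\in(0,6)$, set $\kappa=(1-v)/\alpha$. Choosing first $v$ and then
$v'$ close enough to $1$ makes the coefficient of $L$ less than $1$. So $U$ is
confusable with $U'$, and Lemma~\ref{LEM:jump} gives
$2b+s\sqrt\delta\geq(\alpha/8-o(1))\epsilon/L$. Let $\alpha\to6$.
\end{proof}

\section{Summary}

A sample average can be turned into an $(\epsilon,\delta)$-ras of optimal sample
size by moving it an expected distance of only
$O(\epsilon\mu/\ln(\delta^{-1}))$. Going below this level of bias must be paid
for in draws or in variance. Theorem~\ref{THM:random} gives the cost to leading
order when the number of draws may be random, and Theorem~\ref{THM:nonneg} gives
it for a fixed number of nonnegative draws. Two settings remain: a fixed number
of real valued draws, and a random number of nonnegative draws. For these the
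results above determine the cost up to a constant factor, and finding the exact
tradeoff is an open problem.

\begin{thebibliography}{99}

\bibitem{catoni}
O.~Catoni.
\newblock Challenging the empirical mean and empirical variance: a deviation study.
\newblock {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 48:1148--1185, 2012.

\bibitem{dklr}
P.~Dagum, R.~Karp, M.~Luby, and S.~Ross.
\newblock An optimal algorithm for {M}onte {C}arlo estimation.
\newblock {\em SIAM J. Comput.}, 29(5):1484--1496, 2000.

\bibitem{delyon}
B.~Delyon.
\newblock Exponential inequalities for sums of weakly dependent variables.
\newblock {\em Electron. J. Probab.}, 14:752--779, 2009.

\bibitem{dllo}
L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira.
\newblock Sub-{G}aussian mean estimators.
\newblock {\em Ann. Statist.}, 44:2695--2725, 2016.

\bibitem{huber2013}
M.~Huber.
\newblock An unbiased estimate for the mean of a $\{0,1\}$ random variable with
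relative error distribution independent of the mean.
\newblock arXiv:1309.5413, 2013.

\bibitem{huber2014}
M.~Huber.
\newblock Improving {M}onte {C}arlo randomized approximation schemes.
\newblock arXiv:1411.4074, 2014.

\bibitem{huber2017}
M.~Huber.
\newblock An optimal $(\epsilon,\delta)$-approximation scheme for the mean of
random variables with bounded relative variance.
\newblock arXiv:1706.01478, 2017.

\bibitem{js}
M.~Jerrum and A.~Sinclair.
\newblock Polynomial-time approximation algorithms for the {I}sing model.
\newblock {\em SIAM J. Comput.}, 22:1087--1116, 1993.

\bibitem{jsv}
M.~Jerrum, A.~Sinclair, and E.~Vigoda.
\newblock A polynomial-time approximation algorithm for the permanent of a matrix
with nonnegative entries.
\newblock {\em J. ACM}, 51(4):671--697, 2004.

\bibitem{jvv}
M.~Jerrum, L.~Valiant, and V.~Vazirani.
\newblock Random generation of combinatorial structures from a uniform distribution.
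\newblock {\em Theoret. Comput. Sci.}, 43:169--188, 1986.

\bibitem{kamath}
G.~Kamath, A.~Mouzakis, M.~Regehr, V.~Singhal, T.~Steinke, and J.~Ullman.
\newblock A bias-accuracy-privacy trilemma for statistical estimation.
\newblock arXiv:2301.13334, 2023.

\bibitem{lv}
J.~C.~H. Lee and P.~Valiant.
\newblock Optimal sub-{G}aussian mean estimation in $\mathbb{R}$.
\newblock arXiv:2011.08384, 2020.

\bibitem{mcleish}
D.~McLeish.
\newblock A general method for debiasing a {M}onte {C}arlo estimator.
\newblock {\em Monte Carlo Methods Appl.}, 17:301--315, 2011.

\bibitem{rg}
C.-H. Rhee and P.~W. Glynn.
\newblock Unbiased estimation with square root convergence for {SDE} models.
\newblock {\em Oper. Res.}, 63:1026--1043, 2015.

\bibitem{vpz}
B.~P.~G. van Parys and B.~Zwart.
\newblock Optimal estimators for heavy-tailed mean estimation via convex analysis.
\newblock arXiv:2606.27899, 2026.

\end{thebibliography}

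\end{document}
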